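\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Error Bound for\\ Feature-Based Belief Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost function approximation that feature-based belief aggregation
produces for a discounted partially observable Markov decision problem (POMDP).
Li, Hammar, and Bertsekas proved that its error is at most $\epsilon/(1-\alpha)$,
where $\alpha$ is the discount factor and $\epsilon$ is the largest variation of
the optimal cost over a footprint set. Their proof uses monotone value iteration
to enclose the solution of the aggregate problem between two auxiliary vectors.
We obtain the same bound, under the same assumptions, from one scalar inequality,
$\delta\le\alpha(\delta+\epsilon)$, where $\delta$ is the largest error at the
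finitely many representative beliefs. The argument is a reduced form of the
classical contraction estimate, and involves no auxiliary vectors, iterations, or
limits. It also gives their lower bound for standard aggregation and their error
bound for biased aggregation.
\end{abstract}

\section{Introduction}

Our setting is a POMDP with unobservable states $1,\dots,n$, finite sets $U$ of
controls and $Z$ of observations, and a discount factor $\alpha\in(0,1)$. Under
control $u$, the state moves from $i$ to $j$ with probability $p_{ij}(u)$ at cost
$g(i,u,j)$, after which $z$ is observed with probability $p(z\,|\,j,u)$.

Let $B$ be the set of beliefs, i.e., of probability distributions
$b=\big(b(1),\dots,b(n)\big)$ on the states. When $u$ is applied at $b$, we write
$\hat g(b,u)$ for the expected stage cost, $\hat p(z\,|\,b,u)$ for the
probability of observing $z$, and $F(b,u,z)$ for the next belief, given by Bayes'
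rule. For any function $J:B\to\Re$, we abbreviate
\begin{equation}\label{eq:T}
(TJ)(b)=\min_{u\in U}\bigg[\hat g(b,u)
+\alpha\sum_{z\in Z}\hat p(z\,|\,b,u)J\big(F(b,u,z)\big)\bigg],
\end{equation}
where observations of probability zero are left out of the sum. The optimal cost
function $J^*$ is bounded and solves Bellman's equation $J^*=TJ^*$; see, e.g.,
\cite[Section~5.6]{Ber12}. For every scalar $c$, we have
\begin{equation}\label{eq:shift}
J\le J'+c\qquad\Longrightarrow\qquad TJ\le TJ'+\alpha c.
\end{equation}
Indeed, $\hat p(\cdot\,|\,b,u)$ is a probability distribution, so the bracketed
expressions in Eq.~\eqref{eq:T} satisfy this inequality for each $u$, and hence
so do their minima.

Li, Hammar, and Bertsekas \cite{LHB25} approximate $J^*$ by grouping the states
into feature states, solving a dynamic programming (DP) problem on finitely many
beliefs over these feature states, and interpolating. Their main theorem
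\cite[Prop.~5]{LHB25} bounds the resulting error. It extends a bound of
Tsitsiklis and Van Roy \cite{TvR96} for hard aggregation to schemes whose
footprint sets may overlap. The proof constructs a vector that the aggregate
Bellman operator can only decrease, and passes to the limit along the value
iterates that start from it. A second vector is needed for the opposite
inequality. Li and Bertsekas \cite{LB25} argue in the same way for problems with
observable states, including in their revision of May 2026, and they trace the
method to \cite[Prop.~6.8]{BT96}.

The idea closest to ours comes from the analysis of approximate value iteration;
see Gordon \cite{Gor95}, Tsitsiklis and Van Roy \cite{TvR96}, Van Roy
\cite{vR06}, and Stachurski \cite{Sta08}. There, $T$ is composed with a
nonexpansive approximation operator, and the fixed point of the composition is
compared with $J^*$ through the triangle inequality. The device of bounding an
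error by $\alpha$ times itself plus an approximation term is taken from that
literature, although we use none of its theorems. We apply the device directly to
the finitely many equations of the aggregate problem.

This leads to the following:
\begin{itemize}
\item[(i)] We prove the error bound of \cite{LHB25} in full generality, in a few
lines, from Bellman's equation, Eq.~\eqref{eq:shift}, and the definitions.
\item[(ii)] We recover by the same argument the lower bound
\cite[Prop.~6]{LHB25} and the error bound for biased aggregation
\cite[Prop.~7]{LHB25}.
\item[(iii)] We show that the lower bound for biased aggregation, stated without
proof in \cite[Prop.~8]{LHB25}, needs a further hypothesis, and we supply one.
\end{itemize}

One small problem will be enough to illustrate the limits of these results.

\begin{example}[A Two-State Problem]\label{ex:run}
There are two states, one control, and one observation. State $1$ moves to state
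$2$ at cost $1$, and state $2$ is absorbing and cost-free. Let $e_1$ and $e_2$ be
the beliefs concentrated on the two states. Then
$(TJ)(b)=b(1)+\alpha J(e_2)$ and $J^*(b)=b(1)$.
\end{example}

Section~\ref{sec:method} recalls the aggregation scheme.
Section~\ref{sec:analysis} proves the error bound and then the lower bound.
Section~\ref{sec:bias} treats biased aggregation.

\section{The Belief Aggregation Scheme}\label{sec:method}

This section collects the definitions of \cite[Section~2]{LHB25}, in the notation
used there.

\subsection{Feature States and Representative Feature Beliefs}

Let $\mathcal F$ be a finite set of \emph{feature states}, let $Q$ be the set of
probability distributions on $\mathcal F$, and let $\tilde Q\subset Q$ be a set
of $m$ \emph{representative feature beliefs}. The scheme is specified by:
\begin{itemize}
\item[(a)] Disjoint sets of states $I_x$, $x\in\mathcal F$.
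\item[(b)] For each $x\in\mathcal F$, a distribution $\{d_{xi}\}$ on the states,
with $d_{xi}=0$ when $i\notin I_x$.
\item[(c)] For each state $i$, a distribution $\{\phi_{iy}\}$ on $\mathcal F$,
with $\phi_{iy}=1$ when $i\in I_y$.
\item[(d)] For each $q\in Q$, a distribution $\{\psi_{q\tilde q}\}$ on
$\tilde Q$, with $\psi_{\tilde q\tilde q}=1$ for all $\tilde q\in\tilde Q$.
\end{itemize}
Disaggregation and aggregation of beliefs are the mappings $D:\tilde Q\to B$ and
$\Phi:B\to Q$ with components
\[
D(\tilde q)(i)=\sum_{x\in\mathcal F}\tilde q(x)d_{xi},\qquad
\Phi(b)(y)=\sum_{i=1}^n b(i)\phi_{iy}.
\]

\subsection{The Aggregate Bellman Equation}

The approximation of $J^*$ is
\begin{equation}\label{eq:Jtilde}
\tilde J(b)=\sum_{\tilde q\in\tilde Q}\psi_{\Phi(b)\tilde q}\,r^*_{\tilde q},
\qquad b\in B,
\end{equation}
where $r^*\in\Re^m$ solves the Bellman equation of the aggregate problem,
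\[
r^*_{\tilde q}=\min_{u\in U}\bigg[\hat g\big(D(\tilde q),u\big)
+\alpha\sum_{z\in Z}\hat p\big(z\,|\,D(\tilde q),u\big)
\sum_{\tilde q'\in\tilde Q}\psi_{\Phi(F(D(\tilde q),u,z))\tilde q'}\,
r^*_{\tilde q'}\bigg].
\]
The inner sum is the value of $\tilde J$ at $F\big(D(\tilde q),u,z\big)$, so this
equation reads\footnote{By Eq.~\eqref{eq:shift}, the right-hand side is a
maximum-norm contraction as a function of $r^*$, so there is exactly one
solution. The proofs below use only the equation itself.}
\begin{equation}\label{eq:r}
r^*_{\tilde q}=(T\tilde J)\big(D(\tilde q)\big),\qquad \tilde q\in\tilde Q.
\end{equation}

\section{Bounds on the Approximation Error}\label{sec:analysis}

We first prove the main theorem of \cite{LHB25}. We then remove the absolute
values from the proof to obtain a lower bound on $J^*$.

\subsection{The Error Bound}

The \emph{footprint sets}, and the largest variation of $J^*$ over one of them,
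are
\begin{equation}\label{eq:eps}
S_{\tilde q}=\{b\in B\,|\,\psi_{\Phi(b)\tilde q}>0\},\qquad
\epsilon=\max_{\tilde q\in\tilde Q}\sup_{b,b'\in S_{\tilde q}}|J^*(b)-J^*(b')|.
\end{equation}

\begin{proposition}\label{prop:main}
For every scheme satisfying conditions (a)--(d), we have
\[
|\tilde J(b)-J^*(b)|\le\frac{\epsilon}{1-\alpha},\qquad\hbox{for all }b\in B.
\]
\end{proposition}

\begin{proof}
By (b) and (c), $d_{xi}>0$ implies $\phi_{ix}=1$, so $\sum_i d_{xi}\phi_{iy}$ is
$1$ for $y=x$ and $0$ otherwise. Thus $\Phi\big(D(\tilde q)\big)=\tilde q$, and
(d) gives $D(\tilde q)\in S_{\tilde q}$.

Let $\delta=\max_{\tilde q}\big|r^*_{\tilde q}-J^*\big(D(\tilde q)\big)\big|$.
If $\tilde q$ has positive weight in Eq.~\eqref{eq:Jtilde}, then $b$ and
$D(\tilde q)$ both lie in $S_{\tilde q}$, so $r^*_{\tilde q}$ is within
$\delta+\epsilon$ of $J^*(b)$. The same is then true of the weighted average:
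\begin{equation}\label{eq:all}
|\tilde J(b)-J^*(b)|\le\delta+\epsilon,\qquad\hbox{for all }b\in B.
\end{equation}
Using Eq.~\eqref{eq:r} and $J^*=TJ^*$, and then Eqs.~\eqref{eq:shift} and
\eqref{eq:all}, we obtain
\[
\delta=\max_{\tilde q\in\tilde Q}
\big|(T\tilde J)\big(D(\tilde q)\big)-(TJ^*)\big(D(\tilde q)\big)\big|
\le\alpha(\delta+\epsilon).
\]
Hence $\delta+\epsilon\le\epsilon/(1-\alpha)$, and Eq.~\eqref{eq:all} gives the
result.
\end{proof}

In contrast with \cite{LHB25,LB25}, this proof treats both signs of the error at
once, has no comparison vectors to guess and verify, and does not appeal to the
convergence of value iteration. Its first two sentences establish all that it
needs about $D$ and $\Phi$, in place of \cite[Props.~2--4]{LHB25}.

The bound could also be derived within the operator framework of
\cite{Gor95,Sta08}. One would introduce an interpolation operator on the bounded
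functions on $B$, identify $\tilde J$ as the fixed point of its composition with
$T$, show that the operator is nonexpansive, and show that it moves $J^*$ by at
most $\epsilon$. The principle is the same as ours, so the saving over that route
is smaller: the operator and the function space are not needed, and the two
estimates become the single averaging step that gives Eq.~\eqref{eq:all}.

The constant cannot be improved, as is known for hard aggregation with observable
states \cite{TvR96}. The running example confirms this in the present setting.

\begin{example}[Equality in the Error Bound]
In Example~\ref{ex:run}, take a single feature state $x$, with $I_x=\{1\}$. Then
$Q=\tilde Q$ has one element $\tilde q$, for which $D(\tilde q)=e_1$ and
$S_{\tilde q}=B$. Thus $\epsilon=1$, and Eq.~\eqref{eq:r} becomes
$r^*_{\tilde q}=1+\alpha r^*_{\tilde q}$. It follows that
$\tilde J(e_2)-J^*(e_2)=1/(1-\alpha)$.
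\end{example}

\subsection{The Lower Bound}

Suppose now that the interpolation weights reproduce every belief:
\begin{equation}\label{eq:hull}
b=\sum_{\tilde q\in\tilde Q}\psi_{\Phi(b)\tilde q}\,D(\tilde q),
\qquad\hbox{for all }b\in B.
\end{equation}
In \cite{LHB25} this sum is indexed by the beliefs $b'=D(\tilde q)$, with weights
$\psi_{\Phi(b)\Phi(b')}$. The two forms agree because
$\Phi\big(D(\tilde q)\big)=\tilde q$. As in that paper, we use the classical fact
that $J^*$ is concave on $B$; see, e.g., \cite[Section~2.1]{YB04}. Lower bounds
based on this fact go back to Lovejoy \cite{Lov91}.

\begin{proposition}\label{prop:lower}
If Eq.~\eqref{eq:hull} holds, then
\[
0\le J^*(b)-\tilde J(b)\le\frac{\epsilon}{1-\alpha},\qquad\hbox{for all }b\in B.
\]
If also $m=n$, then $\tilde J$ is linear.
\end{proposition}

\begin{proof}
Let $\sigma=\max_{\tilde q}\big[r^*_{\tilde q}-J^*\big(D(\tilde q)\big)\big]$.
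By concavity and Eq.~\eqref{eq:hull},
\[
\tilde J(b)\le\sum_{\tilde q\in\tilde Q}\psi_{\Phi(b)\tilde q}\,
J^*\big(D(\tilde q)\big)+\sigma\le J^*(b)+\sigma,\qquad\hbox{for all }b\in B.
\]
Equations~\eqref{eq:shift} and \eqref{eq:r} then give $\sigma\le\alpha\sigma$.
Hence $\sigma\le0$ and $\tilde J\le J^*$. The other inequality is part of
Prop.~\ref{prop:main}.

Since $B$ contains the unit vectors, Eq.~\eqref{eq:hull} shows that the vectors
$D(\tilde q)$ span $\Re^n$. When $m=n$ they form a basis, and the weights
$\psi_{\Phi(b)\tilde q}$ are the coordinates of $b$ in that basis. They are
therefore linear in $b$, and so is $\tilde J$.
\end{proof}

\section{Error Bounds for Biased Aggregation}\label{sec:bias}

Biased aggregation \cite{Ber19}, \cite[Section~5]{LHB25} computes a correction to
a given bounded function $V:B\to\Re$. Equations~\eqref{eq:Jtilde} and
\eqref{eq:r} are replaced by
\begin{equation}\label{eq:bias}
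\tilde J(b)=V(b)+\sum_{\tilde q\in\tilde Q}\psi_{\Phi(b)\tilde q}\,
\tilde r^*_{\tilde q},\qquad
\tilde r^*_{\tilde q}=(T\tilde J)\big(D(\tilde q)\big)-V\big(D(\tilde q)\big).
\end{equation}
The function being interpolated is now $W=J^*-V$. Let $\epsilon_W$ be defined by
Eq.~\eqref{eq:eps} with $W$ in place of $J^*$.

\begin{proposition}\label{prop:bias}
The function $\tilde J$ of Eq.~\eqref{eq:bias} satisfies
\[
|\tilde J(b)-J^*(b)|\le\frac{\epsilon_W}{1-\alpha},\qquad\hbox{for all }b\in B.
\]
Under Eq.~\eqref{eq:hull}, we also have that $\tilde J\le J^*$ if $W$ is concave,
and that $\tilde J-V$ is linear if $m=n$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:bias} and $J^*=TJ^*$ give
\begin{align*}
\tilde J(b)-J^*(b)&=\sum_{\tilde q\in\tilde Q}\psi_{\Phi(b)\tilde q}
\big[\tilde r^*_{\tilde q}-W(b)\big],\\
\tilde r^*_{\tilde q}-W\big(D(\tilde q)\big)
&=(T\tilde J)\big(D(\tilde q)\big)-(TJ^*)\big(D(\tilde q)\big).
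\end{align*}
Let $\delta$ be the largest absolute value, and $\sigma$ the largest value, of
the $m$ numbers in the second line. Since $D(\tilde q)\in S_{\tilde q}$, the
first line gives $|\tilde J-J^*|\le\delta+\epsilon_W$. The second line and
Eq.~\eqref{eq:shift} then give $\delta\le\alpha(\delta+\epsilon_W)$, so
$\delta+\epsilon_W\le\epsilon_W/(1-\alpha)$.

If Eq.~\eqref{eq:hull} holds and $W$ is concave, the first line gives
$\tilde J\le J^*+\sigma$, and the second gives $\sigma\le\alpha\sigma$, so
$\sigma\le0$. The last assertion follows from the linearity of the weights, shown
in the proof of Prop.~\ref{prop:lower}.
\end{proof}

In \cite[Prop.~8]{LHB25}, the inequality $\tilde J\le J^*$ is asserted under
Eq.~\eqref{eq:hull} alone. It can fail in that generality.

\begin{example}[Failure of the Lower Bound without Concavity]
In Example~\ref{ex:run}, let $\mathcal F=\{1,2\}$, $I_x=\{x\}$,
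$\tilde Q=\{e_1,e_2\}$, and $\psi_{qe_x}=q(x)$, so that Eq.~\eqref{eq:hull}
holds. Take $V(b)=b(1)b(2)$, which vanishes at $e_1$ and $e_2$. From
Eq.~\eqref{eq:bias}, we have $\tilde r^*_{e_2}=\alpha\tilde r^*_{e_2}$ and
$\tilde r^*_{e_1}=1+\alpha\tilde r^*_{e_2}$. Hence $\tilde J(b)=b(1)+b(1)b(2)$,
which exceeds $J^*(b)=b(1)$ at every belief other than $e_1$ and $e_2$.
\end{example}

\section{Conclusion}

We have reduced the error bound of \cite{LHB25} to two observations.
Interpolation adds at most $\epsilon$ to the largest error at the representative
beliefs, and Bellman's equation limits that error to $\alpha$ times the resulting
sum. Neither observation requires the footprint sets to be disjoint. The same two
steps cover biased aggregation, and under Eq.~\eqref{eq:hull} they give a lower
bound whenever the interpolated function is concave.

\end{document}
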